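# A STRICT DYNAMIC PROGRAMMING PRINCIPLE AND THE CONVERGENCE OF DISCRETE PARETO SETS IN ANALYTIC MULTIOBJECTIVE OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon multiobjective control problems with real-analytic data, control-affine dynamics, running costs strongly convex in the control, and inactive control constraints. The ordering cone is semialgebraic with nonempty interior. The objective space need not be convex. For every such problem, and for all initial times and states outside a subanalytic set of codimension at least one, discrete dynamic programming converges in the Hausdorff distance to the minimal element set and to the set of efficient controls. The data, the cone, and the scheme are left unchanged. A consistency error $\delta$ produces an error $O(\delta^{1/(2k+3)})$, where $k$ is the order of contact between extremals; for $k=0$ this exponent cannot be improved in general. With two objectives the error is $O(\sqrt\delta)$, and the Euler scheme has order one. The proof rests on a strict form of the dynamic programming principle. Convergence can fail on an open set of initial conditions if the data are only $C^\infty$, or if control constraints are active.

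**Key words.** multiobjective optimal control, dynamic programming, Hausdorff convergence, error estimates, unique continuation, subanalytic sets

**AMS subject classifications.** 49M25, 90C29, 49L20, 32B20

## 1. Introduction

When a control system serves several objectives, such as effort and clearance in trajectory planning, one wants the set of minimal elements of the objective space, together with the controls that attain them. This set reacts discontinuously to errors. A cost may be weakly minimal and yet lie far from every minimal element, and an arbitrarily small error can then make it minimal. A consistent scheme therefore need not converge.

Guigue, Ahmadi, Hayes, and Langlois [9] approximated the minimal element set by an Euler discretization followed by set-valued dynamic programming. Their Hausdorff convergence results assume that minimal and weakly minimal elements coincide. This is a condition on the unknown solution, and it gives no rate. Much later work on nonconvex problems deals with more stable objects. Guigue [8] proved convergence of the epigraph of the set-valued return function. The Hamilton–Jacobi methods of [3, 10], and of [11] for static problems, describe the weak Pareto front through a scalar value function. Error estimates exist for convex problems [7], and for single objective problems under a second-order coercivity hypothesis [4]. In abstract vector optimization, the classical remedy is to regularize the notion of minimality [13, 14].

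We show that, for a standard class of nonconvex problems, the dynamics remove the instability by themselves. The class consists of analytic control-affine problems whose running costs are strongly convex in the control and whose control constraints are inactive. For each problem in it, the unmodified scheme converges at an explicit rate whenever the initial time and state avoid a set of codimension at least one (Theorem 2.3). With two objectives, the Euler scheme has order one, and no second-order or transversality hypothesis is needed (Theorem 2.4). Both theorems cover the efficient controls as well as their costs. Results for generic objective functions, such as [18], cannot be applied to a prescribed problem; here only the initial condition is generic.

Section 2 states the problem and the theorems. Section 3 collects preliminaries on extremals, unique continuation, and subanalytic families. In section 4 we prove that every proper tail of a weakly efficient control is strictly efficient, in a quantitative form. The scalar ancestors of this principle are the uniqueness of tails of minimizers [2] and Mather's crossing lemma [12]. With several objectives, extremals with different weights can be tangent, and analyticity is what controls their contact. Section 5 proves Theorem 2.3, and section 6 proves Theorem 2.4. Section 7 gives counterexamples, and section 8 lists what remains open.

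## 2. The multiobjective problem and its approximations

Let $D\subset\mathbf R^p$ be a closed, pointed, convex, semialgebraic cone with nonempty interior, for instance $\mathbf R^p_+$. Write $y\le y'$ if $y'\in y+D$. Fix $e\in\operatorname{int}D$ and put
$$\Lambda=\{\lambda:\ \lambda\cdot y\ge0\ \ \forall y\in D,\ \ \lambda\cdot e=1\},\qquad \sigma(y)=\max_{\lambda\in\Lambda}\lambda\cdot y .$$
The set $\Lambda$ is compact and convex. Moreover, $\sigma(y)\le0$ if and only if $y\in-D$, and $\sigma(y)<0$ if and only if $y\in-\operatorname{int}D$.

Let $U\subset\mathbf R^m$ be compact and convex. For an initial condition $a=(t,x)\in(0,T)\times\mathbf R^n$, let $\mathcal U(t)$ be the set of measurable controls $u:[t,T]\to U$, with the $L^2$ norm $\|\cdot\|$. The dynamics and the cost are
$$\dot x=f(s,x,u)=f_0(s,x)+F(s,x)u,\qquad x(t)=x,$$
$$J(a,u)=\int_t^TL(s,x(s),u(s))\,ds+g(x(T))\in\mathbf R^p .$$
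As in [9], the objective space is $Y(a)=J(a,\mathcal U(t))$, and $V(a)=\mathcal E(\operatorname{cl}Y(a),D)$ is the set of minimal elements of its closure. A control $u$ is

- *weakly efficient* if $\sigma(J(a,v)-J(a,u))\ge0$ for all $v$;
- *efficient* if $J(a,u)\in V(a)$;
- *strictly efficient* if $J(a,v)\le J(a,u)$ implies $v=u$.

**Problem (P).** Find $V(a)$ and the set $P(a)$ of efficient controls.

We fix an open set $Z\subset(0,T)\times\mathbf R^n$ of initial conditions. The following assumptions hold through section 6.

**(A1)** The functions $f$ and $L$ are real-analytic near $[0,T]\times\mathbf R^n\times U$, the function $g$ is real-analytic on $\mathbf R^n$, and $|f|\le C(1+|x|)$.

**(A2)** The matrix $\lambda\cdot L_{uu}$ is positive definite on $[0,T]\times\mathbf R^n\times U$ for each $\lambda\in\Lambda$.

**(A3)** For $a\in Z$, each weakly efficient control takes its values, almost everywhere, in a compact subset of $\operatorname{int}U$.

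*Remark 2.1.* Assumption (A3) follows from the usual growth conditions for unconstrained problems. Suppose that, for all $u\in\mathbf R^m$ and $\lambda\in\Lambda$,
$$|f_0|+|F|\le C(1+|x|),\quad \lambda\cdot L_{uu}\ge cI,\quad \lambda\cdot L\ge c|u|^2-C,\quad \lambda\cdot g\ge-C,$$
with $c>0$, and that $|L_x|\le C_R(1+|u|^2)$ for $|x|\le R$. Let $Z$ be bounded. Comparison with the zero control bounds $\|u\|$ for weakly efficient $u$. Gronwall's inequality then bounds the state and the costate, and the minimum condition (Corollary 3.2) bounds $|u(s)|$. These bounds do not depend on $U$, so (A3) holds when $U$ is a large ball centered at the origin.

**Definition 2.2.** *A $\delta$-approximation at $a$ is a compact set $A\subset\mathcal U(t)\times\mathbf R^p$ such that*

(i) *$|y-J(a,u)|\le\delta$ for all $(u,y)\in A$;*

(ii) *for each $u\in P(a)$ there is $(v,y)\in A$ with $\|u-v\|\le\delta$.*

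Let $V_A$ be the minimal element set of the projection of $A$ on $\mathbf R^p$, and let $P_A=\{u:(u,y)\in A\text{ for some }y\in V_A\}$. With $\mathcal H$ the Hausdorff distance, set
$$\operatorname{err}(A)=\mathcal H(V_A,V(a))+\mathcal H(P_A,P(a)).$$

The main example is the Euler scheme $A_h$. Here $h=(T-t)/N$, $t_j=t+jh$, and each piecewise constant control $(u_j)\in U^N$ is paired with the cost
$$h\sum_{j<N}L(t_j,x_j,u_j)+g(x_N),\qquad x_{j+1}=x_j+hf(t_j,x_j,u_j),\quad x_0=x .$$
The dynamic programming equation of [9, section 6] computes $V_{A_h}$. Efficient controls are uniformly Lipschitz in time by Corollary 3.2, so $A_h$ is a $Ch$-approximation.

The scheme of [9, section 7] evaluates $L$ on a state grid of size $d$. After taking closures, it is a $C(h+d)$-approximation. If the state is rounded to the grid at every step and the controls lie in a $d$-net of $U$, one obtains a finite $C(h+d/h)$-approximation.

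The *contact order* $k$ in the next statement is a nonnegative integer defined in section 3.2.

**Theorem 2.3.** *Under* (A1)–(A3), *there is a closed subanalytic subset $\Sigma$ of $Z$, of dimension at most $n$, such that for every $a\in Z\setminus\Sigma$:*

(i) *the strictly efficient controls are dense in the weakly efficient controls;*

(ii) *there are $C,\delta_0>0$ such that every $\delta$-approximation at $a$ with $0<\delta\le\delta_0$ satisfies*
$$\operatorname{err}(A)\le C\delta^{1/(2k+3)},$$
*where $k$ is the contact order at $a$.*

**Theorem 2.4.** *Assume* (A1)–(A3) *and $p=2$. Then $\Sigma$ can be chosen so that, for every $a\in Z\setminus\Sigma$, there is $C$ with*
$$\operatorname{err}(A)\le C\sqrt\delta,\qquad \operatorname{err}(A_h)\le Ch$$
*for all small $\delta$ and $h$ and all $\delta$-approximations $A$ at $a$.*

Below, $C$ and $c$ are positive constants that do not depend on $\delta$, $h$, $\tau$, or the controls.

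## 3. Mathematical preliminaries

Section 3.1 places every nearly efficient control close to a finite-dimensional family of extremals; it does not use (A3). Section 3.2 bounds the contact between two extremals. Section 3.3 turns approximation from nearby initial conditions into approximation at a fixed one.

### 3.1. Extremals and the efficiency gap

Let $H=q\cdot f+\lambda\cdot L$. By (A2), $H$ has a unique minimizer $\hat u(s,x,q,\lambda)$ on $U$, and $\hat u$ is locally Lipschitz. For $\xi=(\lambda,z)\in\Lambda\times\mathbf R^n$, the system
$$\dot x=f(s,x,\hat u),\quad \dot q=-H_x(s,x,q,\lambda,\hat u),\quad x(T)=z,\quad q(T)=\lambda\cdot g_x(z)\tag{3.1}$$
has a unique solution on $[0,T]$. Denote its state, costate, and control by $x_\xi,q_\xi,u_\xi$, and let $J_\xi(t)$ be its cost on $[t,T]$. These functions are locally Lipschitz in time and $\xi$.

Along the trajectory of any control $u$, let the $p\times n$ matrix $Q$ solve $\dot Q=-Qf_x-L_x$ with $Q(T)=g_x$, and put $G[u]=QF+L_u$. Then $\lambda\cdot G[u]=H_u$ for the costate $q=\lambda\cdot Q$. Taylor's formula and Gronwall's inequality give
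$$J(a,v)-J(a,u)=\int_t^TG[u](v-u)\,ds+O(\|v-u\|^2).\tag{3.2}$$

We use the standard merit function (see [17]), which we call the *gap*:
$$\gamma(a,u)=-\inf_v\sigma(J(a,v)-J(a,u))\ge0 .$$
It vanishes exactly at weakly efficient controls. Since $\sigma$ is subadditive,
$$\gamma(a,v)\le\gamma(a,u)+\sigma(J(a,v)-J(a,u)).\tag{3.3}$$
The map $Y$ is locally Lipschitz for $\mathcal H$, so the gap is a locally Lipschitz function of $a$ and $J(a,u)$. Put
$$\gamma_\xi(t)=\gamma((t,x_\xi(t)),u_\xi),\qquad W(a)=\{\xi:\ x_\xi(t)=x,\ \gamma_\xi(t)=0\}.$$
The map $W$ has a closed graph and is locally bounded.

**Lemma 3.1.** *Let $a$ range over a bounded set. For each $u\in\mathcal U(t)$ there is $\xi$, in a fixed bounded set, with*
$$\|u-u_\xi\|+|x-x_\xi(t)|+|J(a,u)-J_\xi(t)|+\gamma_\xi(t)\le C\sqrt{\gamma(a,u)} .$$

*Proof.* Write $\gamma=\gamma(a,u)$. By (3.2), there is $K>0$ such that, for all $v$,
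$$\max_{\lambda\in\Lambda}\Big(\int_t^T\lambda\cdot G[u](v-u)\,ds+K\|v-u\|^2\Big)\ge-\gamma .$$
The expression in parentheses is affine in $\lambda$ and convex in $v$. By the minimax theorem, one $\lambda$ works for all $v$.

Let $x(\cdot)$ be the trajectory of $u$, let $q=\lambda\cdot Q$, and put $\bar u(s)=\hat u(s,x(s),q(s),\lambda)$. Strong convexity and the minimality of $\bar u$ give $\lambda\cdot G[u](\bar u-u)\le-c|\bar u-u|^2$. Taking $v=u+\alpha(\bar u-u)$ with $\alpha=\min\{1,c/(2K)\}$ yields $\|u-\bar u\|^2\le C\gamma$.

Thus $(x,q)$ solves (3.1) for $\xi=(\lambda,x(T))$, up to an error of $L^2$ norm at most $C\sqrt\gamma$. Gronwall's inequality bounds the first three terms. The Lipschitz property of the gap bounds the fourth. ∎

**Corollary 3.2.** *The weakly efficient controls at $a$ are the controls $u_\xi$ with $\xi\in W(a)$. Moreover, $V(a)\subset Y(a)$, and for every control $v$ there is an efficient $u$ with $J(a,u)\le J(a,v)$.*

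*Proof.* The first assertion is the case $\gamma=0$ of Lemma 3.1. If $J(a,u_j)\to y\in V(a)$, then $\gamma(a,u_j)\to0$. A limit point $\xi$ of the corresponding parameters satisfies $x_\xi(t)=x$ and $J_\xi(t)=y$. Finally, every point of a compact set is $\ge$ one of its minimal elements [9, Proposition 3.6]. ∎

In particular, strictly efficient controls are efficient.

### 3.2. The contact order

Let $\Omega$ be the relatively open set of pairs $(t,\xi)$ for which $u_\xi([t,T])\subset\operatorname{int}U$. By (A3), $\{t\}\times W(a)\subset\Omega$ for $a\in Z$. Along these extremals $\hat u$ is the nondegenerate solution of $H_u=0$. Hence, for $(t,\xi_0)\in\Omega$, the extremal is jointly analytic in $(s,\xi)$ near $[t,T]\times\{\xi_0\}$. Solving $H_u=0$ also continues it to nearby $\lambda$ in the affine hull of $\Lambda$, and the continued controls still take values in $U$.

The next proof is the Bautin ideal argument; compare [6].

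**Lemma 3.3.** *For $a\in Z$, there are an integer $k\ge0$ and a compact neighborhood $\mathcal N\subset\Omega$ of $\{t\}\times W(a)$ such that, for $(t',\xi),(t',\eta)\in\mathcal N$ and $w=u_\xi-u_\eta$,*
$$\|w\|_{C^{k+1}[t',T]}\le C\Big(|x_\xi(t')-x_\eta(t')|+\sum_{j\le k}|w^{(j)}(t')|\Big).\tag{3.4}$$

*Proof.* Write $\omega=(t',\xi,\eta)$ and $\Phi(\omega,r)=w(t'+r)$. Fix $\omega_0\in\{t\}\times W(a)^2$. Let $\mathcal O$ be the ring of analytic germs at $\omega_0$, with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by the components of all the derivatives $\partial_r^j\Phi(\cdot,0)$. Since $\mathcal O$ is Noetherian, those with $j\le k$ generate $I$ for some $k$.

For each $l$, the class of a component of $\Phi(\cdot,r)$ in the finite-dimensional space $\mathcal O/(I+\mathfrak m^l)$ is analytic in $r$. All its derivatives vanish at $r=0$, so it vanishes on $[0,T-t]$. Expand in powers of $r-r_0$ at any $r_0$ in this interval. The germ of the component at $(\omega_0,r_0)$ then lies in the ideal generated by $I$, modulo every power of the maximal ideal. By Krull's intersection theorem it lies in that ideal.

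So near $(\omega_0,r_0)$, each component of $\Phi$ is a combination of the generators of $I$ with analytic coefficients. Differentiate in $r$ and cover $[0,T-t]$ by finitely many such neighborhoods. This bounds any prescribed $C^l$ norm of $w$ by $C\sum_{j\le k}|w^{(j)}(t')|$, for $\omega$ near $\omega_0$. A finite cover of $\{t\}\times W(a)^2$ completes the proof. ∎

The *contact order* at $a$ is the least $k$ for which (3.4) holds on some such $\mathcal N$. It can often be read from the equations. Suppose that $f=u$.

- If $L=\ell e$ with $\ell$ scalar, then $q=-\ell_u$ and the differential equations in (3.1) do not involve $\lambda$. Hence $k=0$.
- If $D=\mathbf R^p_+$, $e=(1,\dots,1)$, and $L_i=|u|^2/2+\varphi_i(x)$, then $u=-q$ and $\dot u=\sum\lambda_i\nabla\varphi_i$. Hence $k\le1$ when the gradients $\nabla\varphi_i$ are everywhere affinely independent.

**Corollary 3.4.** *There is $\tau_0>0$ such that, in the setting of* (3.4) *and for $0<\tau\le\tau_0$,*
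$$\|w\|_{L^\infty(t',T)}\le C\big(|x_\xi(t')-x_\eta(t')|+\tau^{-k-1/2}\|w\|_{L^2(t',t'+\tau)}\big).$$

*Proof.* Let $b$ be the sum in parentheses in (3.4). On $[t',t'+\tau]$, the function $w$ differs from its Taylor polynomial of degree $k$ by at most $Cb\tau^{k+1}$. Rescaling and the equivalence of norms on polynomials give
$$\sum_{j\le k}|w^{(j)}(t')|\le C\tau^{-k-1/2}\|w\|_{L^2(t',t'+\tau)}+Cb\tau .$$
For small $\tau$ the last term is absorbed, and (3.4) applies. ∎

### 3.3. Subanalytic families

The use of subanalytic sets in scalar variational problems is classical [16]. We call a set or a map *definable* if it is globally subanalytic. The following facts are in [5].

- Analytic functions restricted to compact semialgebraic sets are definable, and first-order formulas preserve definability.
- A definable family of nonempty sets has a definable selection.
- A definable map on an open set is analytic on some ball.
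- A definable function of one variable has one-sided limits, possibly infinite.
- The closure of a definable set with empty interior has positive codimension.

We also use the Puiseux theorem with parameters [15]. If $O$ is open and nonempty and $\varphi$ is bounded and definable on $O\times(0,1)$, then there are a ball $O'\subset O$, an integer $r\ge1$, and $\varepsilon_0>0$ such that $\varphi(a,\varepsilon^r)$ extends analytically to $O'\times(-\varepsilon_0,\varepsilon_0)$. In particular, on a smaller ball the maps $\varphi(\cdot,\varepsilon)$ are uniformly Lipschitz for small $\varepsilon$.

For a set $X$ of pairs $(a,\xi)$, let $X(a)$ be its fiber over $a$.

**Lemma 3.5.** *Let $X_\varepsilon$ and $X'_\varepsilon$ be uniformly bounded definable families of sets of pairs $(a,\xi)$. Suppose that, for small $\varepsilon>0$, each point of $X_\varepsilon$ is within $K\varepsilon$ of a point of $X'_\varepsilon$. Then, for $a$ outside a definable set with empty interior, there is $C$ such that each point of $X_\varepsilon(a)$ is within $C\varepsilon$ of a point of $X'_\varepsilon(a)$ for small $\varepsilon$.*

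*Proof.* Put
$$\rho(a,\varepsilon)=\min\Big\{1,\ \sup_{\xi\in X_\varepsilon(a)}\operatorname{dist}(\xi,X'_\varepsilon(a))\Big\},$$
where an empty supremum is zero. If the assertion fails, then $\rho(a,\varepsilon)/\varepsilon\to\infty$ for all $a$ in some open set.

Where $\rho>0$, select definably a point $\xi_\varepsilon(a)\in X_\varepsilon(a)$ at distance at least $\rho/2$ from $X'_\varepsilon(a)$. Select also $(b_\varepsilon(a),\eta_\varepsilon(a))\in X'_\varepsilon$ within $K\varepsilon$ of $(a,\xi_\varepsilon(a))$. Extend these maps by zero, and apply the Puiseux theorem to them and to the indicator function of $\{\rho>0\}$. On a ball with center $a_0$, and for small $\varepsilon$, we obtain that $\rho>0$ and that the selections are uniformly Lipschitz.

The continuous map $a\mapsto a_0+a-b_\varepsilon(a)$ sends the closed ball of radius $K\varepsilon$ about $a_0$ into itself. By Brouwer's theorem, $b_\varepsilon(a_1)=a_0$ for some $a_1$ in that ball. Thus $\eta_\varepsilon(a_1)\in X'_\varepsilon(a_0)$, and
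$$\tfrac12\rho(a_0,\varepsilon)\le|\xi_\varepsilon(a_0)-\xi_\varepsilon(a_1)|+|\xi_\varepsilon(a_1)-\eta_\varepsilon(a_1)|\le C\varepsilon .$$
This is a contradiction. ∎

## 4. A strict dynamic programming principle

We first show that two nearly efficient controls that start together stay together. It follows that a control is strictly efficient if it can be prolonged backward in time as a weakly efficient control. We then show that such controls are dense at most initial conditions.

**Proposition 4.1.** *Let $a\in Z$ have contact order $k$. For $a'=(t',x')$ near $a$, small $\tau>0$, and small $\delta\ge0$, the following holds. If $u,v\in\mathcal U(t')$ have gap at most $\delta$ at $a'$ and agree on $(t',t'+\tau)$, then*
$$\|u-v\|\le C\tau^{-k-1/2}\sqrt\delta .$$

*Proof.* Let $\xi$ and $\eta$ be given by Lemma 3.1 for $u$ and $v$. As $a'\to a$ and $\delta\to0$, their limit points lie in $W(a)$. So we may assume that $(t',\xi),(t',\eta)\in\mathcal N$. Both $|x_\xi(t')-x_\eta(t')|$ and $\|u_\xi-u_\eta\|_{L^2(t',t'+\tau)}$ are at most $C\sqrt\delta$. Corollary 3.4 and the triangle inequality give the result. ∎

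**Corollary 4.2** (strict principle). *If $u$ is weakly efficient at $a\in Z$ and $t<t'<T$, then its restriction to $[t',T]$ is strictly efficient at $(t',x(t'))$.*

*Proof.* Replace the tail of $u$ by any control whose cost is $\le$ that of the tail. By (3.3) the new control has gap zero. By Proposition 4.1 it equals $u$. ∎

**Definition 4.3.** *A point $a\in Z$ is regular if there is $C$ such that, for all small $\tau>0$:*

(R1) *if $|a'-a|\le\tau$, each point of $W(a')$ is within $C\tau$ of $W(a)$;*

(R2) *each $\xi\in W(a)$ is within $C\tau$ of some $\eta\in W(a)$ that also belongs to $W(t-\tau,x_\eta(t-\tau))$.*

**Proposition 4.4.** *The closure in $Z$ of the set of nonregular points is subanalytic, of dimension at most $n$.*

*Proof.* The assertion is local. Take closed boxes $B\subset\operatorname{int}B'$ and $B'\subset Z$. The pairs $(t,\xi)$ with $\xi\in W(t,x)$ and $(t,x)\in B'$ form a compact subset of $\Omega$. Enclose it in a compact semialgebraic set $\mathcal K\subset\Omega$. The functions $x_\xi(t)$ and $J_\xi(t)$ are definable on $\mathcal K$.

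Let $a\in B'$. By Corollary 3.2, $\xi\in W(a)$ if and only if $(t,\xi)\in\mathcal K$, $x_\xi(t)=x$, and no $(t,\eta)\in\mathcal K$ satisfies both $x_\eta(t)=x$ and $\sigma(J_\eta(t)-J_\xi(t))<0$. Hence the graph of $W$ over $B'$ is definable, and so is the set of nonregular points of $B$. It remains to show that this set has empty interior.

For (R1), apply Lemma 3.5 with $X'_\varepsilon$ the graph of $W$ over $B'$ and
$$X_\varepsilon=\{(a,\xi):\ a\in B,\ \xi\in W(a')\text{ for some }a'\in B',\ |a'-a|\le\varepsilon\}.$$
For (R2), apply it with $X_\varepsilon$ the graph of $W$ over $B$ and
$$X'_\varepsilon=\{((t+\varepsilon,x_\xi(t+\varepsilon)),\xi):\ (t,x)\in B,\ \xi\in W(t,x)\}.$$
The hypothesis of the lemma holds because velocities are bounded. By Corollary 4.2, $X'_\varepsilon(a)\subset W(a)$. ∎

## 5. A convergence proof with an explicit rate

We record two consequences of Definition 2.2. The theorem then follows by moving the initial time forward for one inclusion and backward for the other.

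**Lemma 5.1.** *Let $A$ be a $\delta$-approximation at $a$.*

(i) *For every control $v$ there is $\tilde u\in P_A$ with $\sigma(J(a,\tilde u)-J(a,v))\le C\delta$.*

(ii) *Every $\tilde u\in P_A$ satisfies $\gamma(a,\tilde u)\le C\delta$.*

*Proof.* By Corollary 3.2 and Definition 2.2, each $v$ admits a pair $(v',y')\in A$ with $\sigma(y'-J(a,v))\le C\delta$. Choosing an element of $V_A$ that is $\le y'$ proves (i). If $(\tilde u,\tilde y)\in A$ and $\tilde y\in V_A$, then $\sigma(y'-\tilde y)\ge0$. Hence $\sigma(J(a,v)-J(a,\tilde u))\ge-C\delta$, which proves (ii). ∎

*Proof of Theorem 2.3.* Let $\Sigma$ be the set in Proposition 4.4, and let $a\notin\Sigma$. Part (i) follows from (R2) and Corollary 4.2. Thus the closure of $P(a)$ is $\{u_\xi:\xi\in W(a)\}$. For part (ii), set
$$\tau=\delta^{1/(2k+3)},\qquad\text{so that}\qquad \tau^{-k-1/2}\sqrt\delta=\tau\quad\text{and}\quad\sqrt\delta\le\tau .$$

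*Step 1: each $\tilde u\in P_A$ is within $C\tau$ of $P(a)$.* Let $a'$ be the point reached by $\tilde u$ at time $t+\tau$. By Corollary 3.2, there is $\zeta\in W(a')$ whose cost is $\le$ that of the tail of $\tilde u$. Replace this tail by $u_\zeta$. By (3.3) and Lemma 5.1, both the old and the new control have gap at most $C\delta$. Proposition 4.1 gives
$$\|\tilde u-u_\zeta\|_{L^2(t+\tau,T)}\le C\tau .$$
By (R1), the same estimate holds with $\zeta$ replaced by some $\eta\in W(a)$.

It remains to cover the interval $(t,t+\tau)$. Let $\xi$ be given by Lemma 3.1 for $\tilde u$, and put $w=u_\xi-u_\eta$. For small $\delta$ we have $(t,\xi)\in\mathcal N$. Corollary 3.4, used with the fixed length $\tau_0$, gives
$$\|w\|_\infty\le C(\sqrt\delta+\|w\|)\le C(\tau+\sqrt\tau\,\|w\|_\infty).$$
Hence $\|w\|_\infty\le C\tau$ for small $\delta$, and $\|\tilde u-u_\eta\|\le C\tau$.

*Step 2: each $u_\xi$ with $\xi\in W(a)$ is within $C\tau$ of $P_A$.* Take $\eta$ from (R2). By Lemma 5.1, there is $\tilde u\in P_A$ with $\sigma(J(a,\tilde u)-J_\eta(t))\le C\delta$. Prolong $u_\eta$ and $\tilde u$ backward, using $u_\eta$ on $(t-\tau,t)$ for both. At $(t-\tau,x_\eta(t-\tau))$, the first prolonged control has gap zero. The second has gap at most $C\delta$ by (3.3). Proposition 4.1 gives $\|\tilde u-u_\eta\|\le C\tau$, and therefore $\|\tilde u-u_\xi\|\le C\tau$.

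Thus $\mathcal H(P_A,P(a))\le C\tau$. Since $J(a,\cdot)$ is Lipschitz and $V(a)=J(a,P(a))$, we also have $\mathcal H(V_A,V(a))\le C\tau+\delta$. ∎

## 6. A first-order estimate for two objectives

Let $p=2$. After a linear change of the objectives, $D=\mathbf R^2_+$, $e=(1,1)$, and $\lambda=(\theta,1-\theta)$ with $0\le\theta\le1$. We write $\xi=(\theta,z)$ and use the analytic continuation to $\theta$ slightly outside $[0,1]$. Section 6.1 proves nondegeneracy properties of $W(a)$, section 6.2 describes its local structure, and section 6.3 derives the estimates.

Near $\Omega$ we have $\lambda\cdot G[u_\xi]=0$. Differentiating the cost in $\xi$ at fixed time therefore gives
$$\lambda\cdot dJ_\xi(t)=q_\xi(t)\cdot dx_\xi(t).\tag{6.1}$$
Call $\xi\in W(a)$ *critical* if $G[u_\xi]\equiv0$ on $[t,T]$. If $\xi$ is not critical, then by analyticity no other weight in $\Lambda$ annihilates $G[u_\xi]$ on any subinterval.

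### 6.1. Nondegeneracy

The proof of (N2) below adapts the envelope argument of Darboux and Kneser [1].

**Proposition 6.1.** *Outside a closed subanalytic subset of $Z$ of dimension at most $n$, the point $a$ is regular and has the following properties.*

(N1) *For $\xi\in W(a)$, the derivative $\partial_\xi x_\xi(t)$ has rank $n$. If $\theta\in\{0,1\}$, so does $\partial_zx_\xi(t)$.*

(N2) *At each noncritical $\xi\in W(a)$, the derivative $\partial_\xi J_\xi(t)$ does not vanish on the kernel of $\partial_\xi x_\xi(t)$.*

(N3) *Distinct points of $W(a)$ with equal costs have different weights.*

*Proof.* Each property is locally definable, so it suffices to show that it cannot fail on an open set. For (N1), apply Sard's theorem to $(t,\xi)\mapsto(t,x_\xi(t))$ and to its restrictions to $\theta=0$ and $\theta=1$.

If (N3) fails on an open set, then on some ball there are analytic selections $\xi(a)\ne\eta(a)$ in $W(a)$ with equal costs and equal weights. Differentiate the equality of costs in $x$. By (6.1), $q_{\xi(a)}(t)=q_{\eta(a)}(t)$. Uniqueness for the differential equations in (3.1) gives $\xi(a)=\eta(a)$, a contradiction.

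Suppose that (N2) fails on an open set. On some ball where (N1) holds, choose an analytic selection $\xi(a)\in W(a)$ of noncritical points with
$$\ker\partial_\xi x_\xi(t)\subset\ker\partial_\xi J_\xi(t).\tag{6.2}$$

*Step 1: the selection is constant along one of its extremals.* Fix $a$ in the ball. On a short interval $[t,t+\varepsilon]$, solve
$$\dot X=f(s,X,u_{\xi(s,X)}(s)),\qquad X(t)=x,$$
and put $\xi_s=\xi(s,X(s))$. Differentiating $x_{\xi_s}(s)=X(s)$ shows that $\dot\xi_s$ lies in the first kernel in (6.2). Consequently,
$$\frac d{ds}J_{\xi_s}(s)=-L(s,X(s),u_{\xi_s}(s)).$$
So the control that follows $X$ until time $r$, and then uses $u_{\xi_r}$, has cost $J_{\xi_t}(t)$ for every $r$. All these controls are weakly efficient, hence analytic. For $r>t$ any two of them agree near $t$, so they coincide. Letting $r\downarrow t$ shows that they equal $u_{\xi_t}$. Thus $\xi_r$ and $\xi_t$ have the same terminal state. They have the same weight because $\xi_t$ is not critical. Hence $\xi_s\equiv\xi$, and (6.2) holds for this $\xi$ at all times $s\in[t,t+\varepsilon]$.

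*Step 2: this forces $\xi$ to be critical.* Let $v(s)$ be a smooth vector spanning $\ker\partial_\xi x_\xi(s)$. In this step, a subscript $v$ or $\dot v$ denotes the derivative in $\xi$ in that direction, at time $s$. We have $x_v=0$ and $J_v=0$. Differentiating these identities in $s$ gives
$$x_{\dot v}=-Fu_v,\qquad J_{\dot v}=L_uu_v .$$
The exterior derivative of (6.1), evaluated on $(v,\dot v)$, reads $\lambda_v\cdot J_{\dot v}=q_v\cdot x_{\dot v}$. Therefore
$$(q_v\cdot F+\lambda_v\cdot L_u)u_v=0 .$$
Differentiating $H_u=0$ in the direction $v$ gives
$$q_v\cdot F+\lambda_v\cdot L_u+(\lambda\cdot L_{uu})u_v=0 .$$
These two equations and (A2) imply $u_v=0$. Then $x_{\dot v}=0$, so $\dot v$ is parallel to $v$, and $v$ may be taken constant.

By analyticity, $x_v$ and $u_v$ vanish on $[t,T]$. At time $T$ this says that the $z$ component of $v$ is zero, so $\lambda_v\ne0$. The matrix $G[u_\xi]$ depends only on the state and the control. Differentiating $\lambda\cdot G[u_\xi]=0$ thus gives $\lambda_v\cdot G[u_\xi]=0$. Since $\lambda$ and $\lambda_v$ are independent, $\xi$ is critical. This is a contradiction. ∎

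### 6.2. Local structure

Fix $a$ as in Proposition 6.1, and write $J_\xi=J_\xi(t)$. By (N1), the equation $x_\xi(t)=x$ defines an analytic curve near $W(a)$. Let $\Gamma$ be its part with $0\le\theta\le1$. By (R2) and Corollary 4.2, the parameters of strictly efficient controls are dense in $W(a)$.

If $(\theta,z)\in W(a)$ is critical, the whole segment $S=[0,1]\times\{z\}$ lies in $W(a)$ and carries a single control. By (N1), $\Gamma$ coincides with $S$ near $S$. So $S$ is open and closed in $W(a)$, and there are finitely many such segments. By density the control of $S$ is strictly efficient. Hence, for $\xi\in S$,
$$\sigma(J_\eta-J_\xi)\ge c\qquad\text{for all }\eta\in W(a)\setminus S.\tag{6.3}$$

Around a noncritical $\xi_0\in W(a)$, parametrize a short arc of the curve by $\xi(r)$, $|r|\le2r_0$, with $\xi(0)=\xi_0$. If $0<\theta(0)<1$, we keep $0<\theta(r)<1$ and call the arc *interior*. Otherwise we call it an *end arc* and take $r=\theta$ or $r=1-\theta$, as (N1) permits; then $\Gamma$ corresponds to $r\ge0$.

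Put $y(r)=J_{\xi(r)}$. By (6.1) and (N2),
$$y'(r)=\kappa(r)\,(-\lambda_2(r),\lambda_1(r)),\qquad\kappa(r)\ne0 .\tag{6.4}$$
On the part of the arc in $\Gamma$, the two costs are therefore strictly monotone in opposite directions. On an interior arc,
$$\sigma(y(r')-y(r))\ge c|r'-r|.\tag{6.5}$$
On an end arc, say with $\lambda(r)=(1-r,r)$, we have $\kappa<0$. Otherwise both components of $y(r)-y(0)$ would be negative for small $r<0$, contrary to weak efficiency. Integration gives
$$\lambda(r)\cdot(y(r')-y(r))=\int_r^{r'}\kappa(\rho)(r-\rho)\,d\rho\ge c|r'-r|^2.\tag{6.6}$$

Define the *margin* of the arc against the rest of $W(a)$ by
$$M(r)=\min\{\sigma(J_\eta-y(r)):\ \eta\in W(a)\setminus\xi((-r_0,r_0))\},$$
with $M=+\infty$ if the set is empty. Clearly $M(0)\ge0$. If $\xi(r)\in\Gamma$ and $M(r)>0$, then $\xi(r)\in W(a)$, by monotonicity along the arc and Corollary 3.2.

**Lemma 6.2.** *Suppose that $M(0)=0$. After reversing an interior arc if necessary,*
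$$M(r)\ge cr\quad\text{for small }r>0,\qquad\gamma(a,u_{\xi(r)})\ge c|r|\quad\text{for small }r<0 .$$

*Proof.* Call $\eta_0$ a *competitor* if it attains the minimum $M(0)=0$. Since $\xi_0$ is not critical, a competitor has a different control. So $u_{\xi_0}$ is not strictly efficient. By density there are efficient points $\xi(r_j)$ with $0\ne r_j\to0$, and we may assume that $r_j>0$.

Exchange the objectives, if necessary, so that $y_1$ decreases and $y_2$ increases for $r>0$. By (6.6), $\lambda(0)\ne(1,0)$. Hence $y_1'(0)<0$. Every competitor has first cost $y_1(0)$, since otherwise it would dominate $\xi(r_j)$ for large $j$.

The set of competitors is compact. It therefore suffices to fix one competitor $\eta_0$, prove that $\sigma(J_\eta-y(r))\ge cr$ for $\eta\in W(a)$ near $\eta_0$ and small $r>0$, and prove the bound on the gap.

*Case 1: the second cost of $\eta_0$ is less than $y_2(0)$.* Weak efficiency of $\xi_0$ forces every nearby $\eta$ to have first cost at least $y_1(0)$. For $r>0$ this gives $\sigma(J_\eta-y(r))\ge y_1(0)-y_1(r)\ge cr$. For $r<0$, both components of $y(r)-J_{\eta_0}$ are at least $c|r|$.

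*Case 2: $J_{\eta_0}=y(0)$.* The control of $\eta_0$ is not strictly efficient, so $\eta_0$ is not critical. Let $\tilde y(\rho)$ be the cost along its arc, and let $\mu$ be its weight. By (N3) and (6.4), $\beta=\mu\cdot y'(0)\ne0$. Write $y'(0)=\beta e+\alpha\tilde y'(0)$. Then
$$y(r)-\tilde y(\alpha r)=\beta r\,e+O(r^2).$$
So the gap of $\xi(r)$ is at least $\beta r/2$ when $r$ is small and $\beta r>0$. The points $\xi(r_j)$ are efficient, hence $\beta<0$. This proves the bound for $r<0$.

For small $r>0$,
$$\sigma(\tilde y(\rho)-y(r))\ge\mu\cdot(\tilde y(\rho)-\tilde y(0))+|\beta|r/2 .$$
If the arc of $\eta_0$ is an end arc, the first term on the right is nonnegative by (6.6). If it is interior, that term is at least $-C\rho^2$, and (6.5) gives the second bound $\sigma(\tilde y(\rho)-y(r))\ge c|\rho|-Cr$. For a large constant $C'$, use the first bound when $|\rho|\le C'r$ and the second otherwise. ∎

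Case 1 describes a weakly minimal element that is not minimal. Such elements are excluded by the hypothesis of [9], but are allowed here.

**Corollary 6.3.** (i) *For $\xi$ in a bounded subset of $\Lambda\times\mathbf R^n$,*
$$\operatorname{dist}(\xi,W(a))\le C\big(|x_\xi(t)-x|+\gamma_\xi(t)\big).$$

(ii) *There is a finite family of arcs such that, for small $\varepsilon>0$, each noncritical point of $W(a)$ is within $C\varepsilon$ of a point $\xi(r)\in W(a)$ of one of these arcs with $|r|<r_0$ and $M(r)\ge\varepsilon$.*

*Proof.* By compactness, it is enough to argue near each point of $W(a)$. There (N1) gives a point of $\Gamma$ within $C|x_\xi(t)-x|$ of $\xi$; near an endpoint only $z$ is moved. As the gap is Lipschitz, we may assume in (i) that $\xi\in\Gamma$.

Near a critical segment, or near a point with $M(0)>0$, we have $\Gamma\subset W(a)$, and the assertions are immediate. If $M(0)=0$, Lemma 6.2 shows that $W(a)$ is locally $\{\xi(r):r\ge0\}$. Its second estimate gives (i). Its first gives (ii), on increasing $r$ by $\varepsilon/c$. ∎

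### 6.3. Error estimates

*Proof of Theorem 2.4.* Let $\Sigma$ be the exceptional set of Proposition 6.1.

*Part 1: general approximations.* By Lemma 5.1, Lemma 3.1, and Corollary 6.3(i), each $\tilde u\in P_A$ is within $C\sqrt\delta$ of $u_\eta$ for some $\eta\in W(a)$. This is one of the two inclusions.

For the other, let $\xi\in W(a)$. Take $\tilde u$ from Lemma 5.1(i) with $v=u_\xi$, and then $\eta$ as above. We obtain
$$\sigma(J(a,\tilde u)-J_\xi)\le C\delta,\qquad\sigma(J_\eta-J_\xi)\le C_0\sqrt\delta,\tag{6.7}$$
with $C_0$ independent of $\xi$. If $\xi$ is critical, (6.3) gives $u_\eta=u_\xi$ for small $\delta$.

Otherwise, by Corollary 6.3(ii), it suffices to treat $\xi=\xi(r)$ with $M(r)>C_0\sqrt\delta$. Then $\eta=\xi(r')$ lies on the same arc. On an interior arc, (6.5) and (6.7) give $|r-r'|\le C\sqrt\delta$. On an end arc, write $\tilde J=J(a,\tilde u)$. By (3.2), $\lambda(r')\cdot(y(r')-\tilde J)=O(\delta)$. So (6.6) gives
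$$\begin{aligned}c|r-r'|^2&\le\lambda(r)\cdot(\tilde J-y(r))+\lambda(r')\cdot(y(r')-\tilde J)+(\lambda(r)-\lambda(r'))\cdot(y(r')-\tilde J)\\&\le C\delta+C|r-r'|\sqrt\delta .\end{aligned}$$
Again $|r-r'|\le C\sqrt\delta$, so $\|\tilde u-u_\xi\|\le C\sqrt\delta$. The estimate for the costs follows as in section 5.

*Part 2: the Euler scheme.* The discrete cost is smooth on the convex set $U^N$. At a control in $P_{A_h}$, no feasible direction strictly decreases both costs to first order. The minimax theorem and (A2) then give $\lambda\in\Lambda$ with
$$u_j=\hat u(t_j,x_j,q_{j+1},\lambda),\quad q_j=q_{j+1}+hH_x(t_j,x_j,q_{j+1},\lambda,u_j),\quad q_N=\lambda\cdot g_x(x_N).$$
Together with the Euler recursion, this is a consistent one-step method for (3.1), run backward from $\xi=(\lambda,x_N)$. For bounded $\xi$ and small $h$, each implicit step is uniquely solvable by contraction. Let $x^h_\xi$, $u^h_\xi$, and $J^h_\xi$ be the resulting initial state, control, and cost. The discrete Gronwall inequality gives
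$$|x^h_\xi-x_\xi(t)|+\|u^h_\xi-u_\xi\|_\infty+|J^h_\xi-J_\xi|\le Ch.\tag{6.8}$$
Near $W(a)$ the method is smooth in $\xi$, and its derivative is a consistent method for the variational equation. Thus $x^h$ and $J^h$ converge there in $C^1$. They satisfy $\lambda\cdot dJ^h=q_0\cdot dx^h$, for the same reason as (6.1).

If a control of $P_{A_h}$ has parameter $\zeta$, then $x^h_\zeta=x$. By (6.8) and Lemma 5.1, $|x_\zeta(t)-x|+\gamma_\zeta(t)\le Ch$. Corollary 6.3(i) gives
$$\operatorname{dist}(\zeta,W(a))\le Ch.\tag{6.9}$$
This proves one inclusion. Critical points of $W(a)$ are approximated within $Ch$ by the argument of Part 1, using (6.3) and (6.9).

Now consider one of the arcs in Corollary 6.3(ii). Extend its parameter $r$ so that $(r,x_\xi(t))$ are coordinates near the arc, keeping $r=\theta$ or $r=1-\theta$ for an end arc. By the implicit function theorem, the solutions of $x^h_\xi=x$ near the arc form a curve $\xi^h(r)=\xi(r)+O(h)$, which converges in $C^1$. The derivative of the discrete cost along this curve is nonzero and orthogonal to the weight. As in (6.4), distinct points of the curve with $0\le\theta\le1$ have incomparable discrete costs.

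Let $\xi(r)\in W(a)$ satisfy $|r|<r_0$ and $M(r)\ge C_1h$. Suppose that the discrete control of $\xi^h(r)$ is not in $P_{A_h}$. Then it is dominated by a control of $P_{A_h}$ with a different cost and with some parameter $\zeta$. By (6.8) and (6.9), $\zeta$ is within $Ch$ of some $\eta\in W(a)$ with $\sigma(J_\eta-y(r))\le Ch$. This constant does not depend on $C_1$. If $C_1$ is larger, $\eta$ lies on the arc, so $\zeta$ lies on the discrete curve. This contradicts incomparability.

Hence $u_{\xi(r)}$ is within $Ch$ of $P_{A_h}$. Corollary 6.3(ii) gives the second inclusion, and the estimate for the costs follows. ∎

The order one is attained. For $L=(|u|^2/2+s)e$ and $g=0$, the Euler scheme displaces the single minimal element by $-(T-t)he/2$.

## 7. Counterexamples

The first two examples show that neither analyticity nor (A3) can be omitted. The second also shows that the exceptional set may contain an open piece of a time slice. The third shows that the exponent in Theorem 2.3 is optimal for $k=0$. Throughout, $D=\mathbf R^p_+$ and $e=(1,\dots,1)$.

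**Proposition 7.1.** *There is a problem with $n=m=1$, $p=2$, and $C^\infty$ data, satisfying all the assumptions except analyticity, for which $\liminf_{h\to0}\mathcal H(V_{A_h},V(a))>0$ on an open set of initial conditions.*

*Proof.* Let $T=2$, $f=b(s)u$, and $L=(u^2/2)e$. Here $b$ is smooth and nondecreasing, $b=0$ on $[0,1]$, and $\int_1^2b^2=1$. Choose a smooth function $\chi$ such that

- $\chi(z)=-z$ near $0$, $\chi(z)=(z-1)^2/4$ near $1$, and $\chi(-1)<0$;
- $\chi>0$ on $[-\frac34,0)\cup[\frac12,1)\cup(1,\infty)$, and $\chi(z)\ge z^2$ for $|z|\ge2$.

Then $\max\{\chi(z),\chi(-z)\}>0$ for $z\notin\{0,\pm1\}$. Put $g(z)=(\chi(z),\chi(-z))-(z^2/2)e$. Let $U$ be a large symmetric interval, let $0<t<1$, and let $|x|$ be small.

A control with terminal state $z$ costs at least $\Phi(z)=g(z)+\frac12(z-x)^2e$, with equality only for $u=(z-x)b$. The zero control strictly dominates all terminal states with $|z|\ge2$. Hence (A3) holds.

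Let $\Delta(z)=\Phi(z)-g(x)$. Direct computation gives
$$\begin{aligned}&\Delta(z)=(z-x)(-1-x,\,1-x)&&\text{near }0,\\&\Delta_1(z)=\tfrac14(z-1-2x)^2,\quad\Delta_2(z)<0&&\text{near }1,\\&\Delta_2(z)=\tfrac14(z+1-2x)^2,\quad\Delta_1(z)<0&&\text{near }-1.\end{aligned}$$
Elsewhere $\sigma(\Delta)>0$ for small $|x|$. Thus $\sigma(\Delta)\ge0$, and $\Delta$ vanishes only at $z=x$. Every $z$ near $x$ is dominated by $1+2x$ or by $-1+2x$. Therefore $g(x)\notin\operatorname{cl}V(a)$.

For the Euler scheme, $h\sum_{j<N}b(t_j)^2<1$. By the Cauchy–Schwarz inequality, a nonzero discrete control with terminal state $z$ costs $\Phi(z)+\varepsilon e$ for some $\varepsilon>0$. None of these dominates the zero control. So $g(x)\in V_{A_h}$ for every $h$. ∎

**Proposition 7.2.** (i) *There is a problem satisfying* (A1) *and* (A2) *for which both conclusions of Theorem* 2.3 *fail on an open set.*

(ii) *There is a problem satisfying* (A1)–(A3) *for which they fail at one initial time, for an open set of initial states.*

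*Proof.* (i) Let $p=3$, $T=5$, $U=[0,4]$, $f=u$, and $L=(u^2/2+(T-s)u)e$. Let $0<t<1$. The least scalar running cost $E_t(w)$ of a displacement $w$ is convex in $w$. For $0\le w\le8$ it is attained by $u=(\sqrt{2w}-(T-s))_+$, and it equals $E(w)=(2w)^{3/2}/3$. Put
$$\omega(z)=3+\sin2z,\qquad g(z)=-E(\omega(z))\,e+\big(0,\,-3(z-\omega(z)),\,\cos z\big).$$
Let $\beta=z-x-\omega(z)$. Up to a constant vector, the best cost with terminal state $z$ is
$$\Phi=(\Phi_1,\ \Phi_1-3\beta,\ \Phi_1+\cos z),\qquad\Phi_1=E_t(\omega+\beta)-E(\omega)\ge E'(\omega)\beta .$$
Since $0<E'(\omega)<3$, we have $\max\{\Phi_1,\Phi_2\}\ge0$, with equality exactly when $\beta=0$.

For $x$ near $-3$, the function $\beta$ has exactly three zeros $z_-<z_0<z_+$, and they are simple. They satisfy $\omega(z_-)<\omega(z_0)<\omega(z_+)$ and $\cos z_\pm<\cos z_0$. The best control reaching $z_0$ is weakly efficient.

Let $z$ be near $z_0$. Choose a point with the same value of $\beta$, near $z_-$ if $\beta\ge0$ and near $z_+$ otherwise. By convexity of $E$, it dominates $z$. Hence the cost of $z_0$ is not in $\operatorname{cl}V(a)$, and density fails.

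Now let $A$ consist of the weakly efficient controls with their exact costs, together with the control reaching $z_0$ paired with its cost minus $\delta e/|e|$. This last cost belongs to $V_A$. So $\operatorname{err}(A)$ does not tend to zero.

(ii) Take instead $L=(u^2/2)e$ and $E(w)=w^2/2$, and replace the coefficient $-3$ in $g$ by $-5$. Weakly efficient controls are constant, and each cost grows quadratically in that constant. So (A3) holds near $(T-1,-3)$ when $U$ is a large symmetric interval. At $t=T-1$ the preceding argument applies, now with $0<E'(\omega)<5$. ∎

**Proposition 7.3.** *There is a problem satisfying* (A1)–(A3), *with $p=3$ and $k=0$, such that every $a\in Z\setminus\Sigma$ admits, for all small $\delta$, a $\delta$-approximation with $\mathcal H(P_A,P(a))\ge c\delta^{1/3}$.*

*Proof.* Let $f=u\in\mathbf R^3$, $L=(|u|^2/2)e$, and
$$g(z)=\psi(z)e+K(z_1,z_2,-z_1-z_2),\qquad\psi=z_3^4+z_1z_3^2+z_2z_3+z_1^2+z_2^2 .$$
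Let $Z$ be bounded, with $\rho=T-t>1$ on $Z$. We choose $K$ first and then take for $U$ a large ball, so that Remark 2.1 applies. We have $k=0$, and weakly efficient controls are constant.

The constant control reaching $z$ costs $\varphi(z)e+K(z_1,z_2,-z_1-z_2)$, where $\varphi=\psi+|z-x|^2/(2\rho)$. Put $z^*=(-1/(2\rho),\,x_3/\rho,\,0)$ and $\zeta=z-z^*$. Then
$$\varphi=\zeta_3^4+\zeta_1\zeta_3^2+\zeta_2\zeta_3+\varphi_0(\zeta_1,\zeta_2)$$
for a polynomial $\varphi_0$. The minimum of $\varphi$ over $\zeta_3$ is locally Lipschitz and bounded below, and it equals $\varphi(z^*)$ at $\zeta_1=\zeta_2=0$. Hence $\varphi(z)-\varphi(z^*)\ge-C|(\zeta_1,\zeta_2)|$, uniformly on $Z$. For large $K$, the constant control reaching $z^*$ is therefore weakly efficient. By Theorem 2.3(i), it lies in $\operatorname{cl}P(a)$ when $a\notin\Sigma$.

Let $|\zeta|<r\le1$. Change $\zeta_3$ by $\pm2r$, with the sign chosen so that $\zeta_2\zeta_3$ does not increase. The new point satisfies $|\zeta|>r$, and its cost exceeds the old one by at most $C_0r^3e$.

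Let $A$ consist of the constant controls, paired with their exact costs when $|\zeta|\ge r$, and with their costs plus $2C_0r^3e$ when $|\zeta|\le r$. This is a $\delta$-approximation with $\delta=2C_0|e|r^3$. The set $P_A$ contains no control with $|\zeta|<r$. ∎

## 8. Extensions

Three questions remain open. First, the optimality of the exponent $1/(2k+3)$ has been shown only for $k=0$, for the controls, and over all $\delta$-approximations. The Euler scheme may converge faster when $p\ge3$, as it does when $p=2$. Second, the constants depend on the initial condition, and the proofs give no procedure for locating $\Sigma$. Third, Proposition 7.2 shows that active control constraints require a further hypothesis. The obstruction in that example is that different weakly efficient controls can share an initial saturated arc.
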